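\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{hyp}{Assumption}
\newcommand{\algo}{\textsc{asic-mmab}}
\newcommand{\sic}{\textsc{sic-mmab}}
\newcommand{\Kinf}{\mathrm{K}_{\inf}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{ASIC\,-\,MMAB: Optimal Regret without Synchronization\\ in Multiplayer Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic multiplayer bandits with observed collisions, in which players enter the game at arbitrary times. The algorithms known to match the centralized regret, starting with \sic, need a common start. For staggered starts, known guarantees are quadratic in the inverse gaps or polynomial in the horizon. We give a decentralized algorithm that knows only the number of arms and extends the regret bound of \sic\ to every arrival schedule. Its coordination cost is also smaller, and is bounded in the horizon when the gaps are positive. We then determine the optimal regret up to $o(\log T)$, as an explicit function of the reward distributions and of the arrival times. Our algorithm attains it, and the lower bound holds even for a central controller who knows the schedule in advance.
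\end{abstract}

\section{Introduction}

A stochastic bandit consists of $K$ arms with unknown reward distributions, which a player samples sequentially. Her \textbf{regret}, the reward lost by not knowing these distributions, must grow logarithmically with the horizon $T$ \cite{lai,burnetas}. In the multiplayer version, which models radios sharing channels, $M$ players use the same arms, and those who choose the same arm \textbf{collide} and earn nothing. If a controller picks all the actions, the optimal regret is known \cite{anantharam,komiyama}.

Boursier and Perchet \cite{sic} showed that no controller is needed when collisions are observed and all players start together. Their algorithm \sic\ encodes bits in collisions. With means $\mu_1\ge\dots\ge\mu_K$, their main theorem bounds its regret, up to a constant, by
\begin{equation}\label{eq:sic}
\sum_{k>M}\min\Big\{\frac{\log T}{\mu_M-\mu_k},\sqrt{T\log T}\Big\}+KM\log T+KM^3\log^2\min\Big\{\frac{\log T}{(\mu_M-\mu_{M+1})^2},T\Big\}.
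\end{equation}
Later work sharpened this result. The algorithms \textsc{dpe} and \textsc{dpe1} \cite{dpe,wang} reach the exact centralized constant for Bernoulli arms, with an additive term quadratic in the inverse gaps. The communication cost was reduced in \cite{practical,syncd}, and Huang et al.\ \cite{huang} dispensed with collision observations; see \cite{survey} for a survey. All these protocols rely on a common clock.

Boursier and Perchet regarded this assumption as unrealistic, and proposed a dynamic model in which players arrive at unknown times. Their algorithm for it, \textsc{dyn-mmab}, needs no collision observations, but its regret is quadratic in the inverse gaps. Algorithms that also allow departures have bounds of order at least $\sqrt T$ \cite{rosenski,fan}. Other asynchronous models use periodic activations \cite{syncd}, or random activations with a controller \cite{richard}. To our knowledge, the optimal regret under arbitrary arrivals was unknown, even with a controller.

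We make two contributions.

\paragraph{Section~\ref{sec:algo}:} We remove synchronization from \eqref{eq:sic}. Our algorithm \algo\ has regret linear in the inverse gaps for every arrival schedule, and knows neither $T$ nor $M$. For a common start, the last two terms of \eqref{eq:sic} are replaced by $KM$ times a squared logarithm that does not grow with $T$ when $\mu_M>\mu_{M+1}$.

\paragraph{Section~\ref{sec:exact}:} We identify the optimal regret for every schedule up to $o(\log T)$, for general distributions on $[0,1]$, and prove that the same algorithm attains it. The optimality of \textsc{dpe1} corresponds to the special case of a common start and Bernoulli arms.

\subsection{Model}

Arm $k\in[K]$, with $K\ge2$, yields i.i.d.\ rewards $X_k(t)$ of law $\nu_k$ on $[0,1]$ and mean $\mu_k$, independently across arms. Let $\eta_k(t)=1$ if at least two players pull $k$ in round $t$, and $\eta_k(t)=0$ otherwise. A player who pulls $k$ receives $X_k(t)(1-\eta_k(t))$ and also observes $\eta_k(t)$. This is the \textbf{Collision Sensing} setting. Players share a labeling of the arms, have private randomness and run the same algorithm. In the analysis only, arms are indexed so that $\mu_1\ge\dots\ge\mu_K$.

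\begin{hyp}[Arbitrary arrivals]\label{hyp}
Each of $M\le K$ players enters at a fixed round in $[T]$ and stays until round $T$. A player knows $K$ and her own history, and nothing else.
\end{hyp}

In the dynamic model of \cite{sic}, each player also knows her remaining time, which is a common clock. We do not give the players this information.

The $J\le M$ distinct arrival times define $J$ \textbf{periods}. Period $j$ has $L_j$ rounds and $m_j$ players, with $m_1<\dots<m_J=M$. A common start means $J=1$. If $m(t)$ players are present in round $t$ and $P(t)$ is the set of arms pulled by exactly one of them, the regret is
\[
R_T=\E\sum_{t=1}^T\rho_t,\qquad\text{where}\quad \rho_t=\sum_{k\le m(t)}\mu_k-\sum_{k\in P(t)}\mu_k\in[0,M].
\]
The relevant gaps are
\[
\Delta_k=\min_{j:\,m_j<k}(\mu_{m_j}-\mu_k)\quad\text{for }k>m_1,\qquad\qquad\Delta=\min_{k>m_1}\Delta_k,
\]
with $\Delta=1$ if $m_1=K$, and $1/0=\infty$. Table~\ref{tab} compares the guarantees.

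\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Model}&\textbf{Algorithm}&\textbf{Regret bound}\\\hline
Common start&\sic\ \cite{sic}&Equation~\eqref{eq:sic}\\
Common start, Bernoulli&\textsc{dpe1} \cite{wang}&$R^\star+o(\log T)$\\\hline
Arrivals, no sensing&\textsc{dyn-mmab} \cite{sic}&$O\big(MK\log T/\bar\Delta^2+M^2K\log T/\mu_M\big)$\\
Arrivals and departures&\textsc{ace} \cite{fan}&$\mathrm{poly}(K,M)\big(\sqrt{T\log T}+\log T/\bar\Delta^2\big)$\\\hline
Arrivals&\algo\ (Thm~\ref{thm:finite})&$O\big(\sum_{k>m_1}\log T/\Delta_k+JKM\log^2(4M\log K/\Delta)\big)$\\
Arrivals&\algo\ (Thm~\ref{thm:upper})&$R^\star+o(\log T)$\\
Arrivals, centralized&Lower bound (Thm~\ref{thm:lower})&$R^\star-o(\log T)$\\\hline
\end{tabular}
\caption{\label{tab}Collisions are observed unless stated otherwise. $R^\star$ is defined in \eqref{eq:star}, and $\bar\Delta$ is the smallest gap between consecutive top arms.}
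\end{table}

\section{Collision Sensing: centralized performances without synchronization}\label{sec:algo}

Staggered starts raise two difficulties. First, a newcomer has no silent action, so she may corrupt messages she knows nothing about. Second, each arrival changes the set of optimal arms, and learning it afresh would multiply the exploration cost by up to $J$. To handle both, \algo\ alternates between two activities.
\begin{enumerate}
\item In a \textbf{meeting}, the players gather, count themselves and exchange messages. Newcomers cannot corrupt a meeting.
\item Between meetings, they follow a \textbf{plan} of one of two kinds.
\begin{enumerate}
\item In an exploration, they sample arms in parallel to find a candidate optimal set.
\item In a monitoring, they exploit this set while a single player checks it.
\end{enumerate}
\end{enumerate}
Several ingredients come from earlier work. Sending bits through collisions is from \cite{sic}, and the explorations are a variant of Successive Accepts and Rejects \cite{sar}. Leaving the checks to one player, who stays silent while all is well, is the principle of \textsc{dpe} \cite{dpe}. Random access attempts and busy signals are classical in contention resolution \cite{aloha,bender}.

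\subsection{Some preliminary notations}

For a law $\nu$ on $[0,1]$ and $x<1$, let $\Kinf(\nu,x)$ be the infimum of $\KL(\nu,\nu')$ over the laws $\nu'$ on $[0,1]$ with mean larger than $x$. We set
\[
\eps_p=2^{-p},\qquad\beta_s=\lceil2s+2\log K\rceil,\qquad w_s=2^{-s}\sqrt{\beta_s},\qquad f(s,n)=\log(K^2s^24^s)+1+\log(n+1).
\]
A plan prescribes distinct arms to its participants in each round. Its rounds are grouped into stretches of length $3K$, which are alternately \textbf{free} and \textbf{still}, starting with a free one. Within a still stretch, nobody changes arm. Integers are transmitted in a self-delimiting code of logarithmic length.

\subsection{Description of the protocol}

We assume $K\ge3$; the case $K=2$ is treated in Appendix~\ref{app:total}.

\subsubsection{Meetings}

Three fixed arms are called the \textbf{door}, the \textbf{bench} and the \textbf{line}. A player is either \textbf{playing}, \textbf{waiting}, the \textbf{chair} or a \textbf{guest}. She is waiting when she enters the game.

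A playing player follows her plan and starts waiting when it ends. If she observes a collision, she abandons the plan, pulls the same arm once more, and then starts waiting.

A waiting player cuts her time into blocks of $7$ rounds and tosses a coin at the start of each. With probability $q=1/(40K)$ she \textbf{knocks}: she pulls the door in the last three rounds of the block. In all other rounds she pulls the bench. If the three collision indicators of a knock read $000$, she becomes the chair and a meeting starts. If they read $010$, she pulls the line in the next round and becomes a guest. Otherwise she keeps waiting.

The chair works in \textbf{steps} of three rounds and pulls the door in the first two rounds of each. The only exception is an \textbf{invitation}, a pair of steps in which she pulls
\[
\text{door, door, bench, door, bench, line.}
\]
Guests pull the bench unless stated otherwise, and never pull the door. A bit is sent in the third round of a step: the receiver pulls the line, and the sender pulls the line for $1$ and the bench for $0$. The chair spends unused third rounds on the bench. A meeting has three parts.

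\paragraph{Sweep.} For $3K$ steps, the chair uses her third rounds to go three times through all the arms in label order.

\paragraph{Enrollment.} The chair has rank $1$. She repeats numbered \textbf{cycles} of six steps.
\begin{itemize}
\item Steps 1 and 2 are a \textbf{roll call}. In their third rounds, the chair pulls the bench and the guests pull the line. The enrollment \textbf{closes} at the first roll call in which no welcome (see step 5) is in progress and the chair has no collision on the bench.
\item Steps 3 and 4 are an invitation, unless the enrollment is closed or a welcome is in progress. A collision in its last round tells the chair that she has a new guest. This guest knows the current position in the cycle.
\item Step 5 serves to \textbf{welcome} a new guest. Over $2\lceil\log_2K\rceil$ cycles, starting with the one in which the guest joined, the chair sends her the next unused rank and the number of that cycle modulo $K$.
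\item In step 6 of cycle $c$, the chair sends a bit to the welcomed guest whose rank is $c$ modulo $K$, if there is one. These bits are $0$ by default. After closing, from the next cycle with $c\equiv1\pmod K$, she sends every guest a $1$ followed by the number $m$ of participants. The enrollment ends with the group of $K$ cycles that carries the last of these bits.
\end{itemize}

\paragraph{Exchange.} Each guest sends a report to the chair, who answers each with an instruction. To schedule these messages, steps are first dealt to the guests in turn. Each guest sends the length of her report and then listens. Once the chair has all the lengths, she sends all guests in parallel a $1$, the total length and the endpoints of their slots, using codes of equal length. The reports then follow one after another. The instructions are scheduled and sent in the same way. In the round after the last one, all participants start playing.

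\medskip
The chair of the first meeting becomes the \textbf{leader} for the rest of the game. Reports mention this title, so a chair knows whether it is taken. Between meetings, the leader stores the state of Algorithm~\ref{alg} and the pooled statistics. She hands them to the chair in her report and gets them back in her instruction. The chair adds the newly reported samples, advances Algorithm~\ref{alg} to its next plan, and tells each participant her part in it.

\begin{algorithm}[h]
\caption{\label{alg}Choice of plans, restarted whenever a meeting counts a new number $m$ of participants}
\begin{algorithmic}[1]
\STATE $s\gets1$ \quad(samples are never erased)
\LOOP
\STATE $A_0,A_1\gets\emptyset$;\quad $V_0,V_1\gets[K]$;\quad $S\gets\emptyset$
\FOR{$p=1,\dots,s$}
\STATE $y\gets\beta_s4^p-\min_{k\in V_p}N_k$;\quad \textbf{if} $y>0$ \textbf{then} Explore$(A_{p-1},V_{p-1},y)$
\STATE $\hat\theta\gets$ the $(m-|A_p|)$-th largest value of $(\hat\mu_k)_{k\in V_p}$
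\STATE $A_{p+1}\gets A_p\cup\{k\in V_p:\hat\mu_k>\hat\theta+7\eps_p\}$;\quad $V_{p+1}\gets\{k\in V_p:|\hat\mu_k-\hat\theta|\le7\eps_p\}$
\STATE \textbf{if} $|A_{p+1}|+|V_{p+1}|=m$ \textbf{then} $S\gets A_{p+1}\cup V_{p+1}$ and leave the \textbf{for} loop
\ENDFOR
\STATE \textbf{if} $S\ne\emptyset$ \textbf{then} $\sigma\gets$ Monitor$(S,s)$ and $s\gets\sigma+1$ \textbf{else} $s\gets2s$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsubsection{Exploration}

We call lines 3--9 a \textbf{search} with parameter $s$, and $p$ its \textbf{level}. The search \textbf{stops} if it sets $S\neq\emptyset$. By construction, $|A_p|<m\le|A_p|+|V_p|$ at every level.

In Explore$(A,V,y)$, one player sits on each arm of $A$. The arms of $V$, in label order, are split into $m'=m-|A|$ nonempty groups of size at most $b=\lceil|V|/m'\rceil$, one for each remaining player. A \textbf{pass} consists of $b$ free rounds, in which each of these players stays within her group, pulls all its arms, and records one collision-free reward per arm. In still stretches she repeats her last pull. The plan ends after $y$ passes.

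As in \cite{goyal}, a reward $X$ is recorded as a Bernoulli variable of mean $X$, so reports contain only integer counts and sums. We write $N_k$ and $\hat\mu_k$ for the pooled number and mean of all the samples of arm $k$ recorded since the start of the game.

Level $p$ needs samples from $V_p$ only, but it samples the wider set $V_{p-1}$. This margin lets later periods reuse the work, and keeps a factor $J$ out of the leading term.

\subsubsection{Monitoring}

In Monitor$(S,s)$, with $S=\{k_1,\dots,k_m\}$, the leader is assigned $k_1$ and every other player one of the remaining arms. The plan runs through \textbf{stages} $\sigma=s,s+1,\dots$ A stage has two tours, each made of $m$ \textbf{holds} of $6K4^\sigma$ rounds. In the $i$-th hold of a tour, the leader swaps arms with the owner of $k_i$.

In the first tour, the leader averages the first $4^\sigma$ rewards of each hold. Let $a\in S$ be an arm with the smallest average, and let $\theta$ be this average minus $w_\sigma$.

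In the second tour, she uses the free rounds of the hold of $a$ to \textbf{test} the arms outside $S$. Let $Q_k$ and $\hat\nu_k$ be the number and the empirical law of all her collision-free test rewards from arm $k$ since the start of the game. Arm $k$ is \textbf{cleared} if
\[
Q_k\ge1\qquad\text{and}\qquad Q_k\,\Kinf(\hat\nu_k,\theta)\ge f(\sigma,Q_k).
\]
She takes the arms $k\notin S$ in turn, and pulls $k$ as long as it is not cleared and $Q_k<4^\sigma$. The hold has enough free rounds for this. If $\sigma\ge2s$ and some arm remains uncleared, she \textbf{quits} at the end of the stage: she sets $s\gets\sigma+1$ and starts waiting. The other players continue until they collide.

\subsubsection{Regret bound of \algo}

The following theorem is proved in Appendix~\ref{app:finite}.

\begin{thm}\label{thm:finite}
There are universal constants $c_1,c_2$ such that, for all reward distributions on $[0,1]$, all $T\ge2$ and all arrival times, \algo\ satisfies
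\[
R_T\le c_1\sum_{k>m_1}\min\Big\{\frac{\log T}{\Delta_k},\sqrt{T\log T}\Big\}+c_2\,JKM\log^2\min\Big\{\frac{4M\log K}{\Delta},T\Big\}.
\]
\end{thm}

The first term is the cost of learning, and each arm appears in it once, however many arrivals occur. The second is the cost of coordination.

\subsection{What does synchronization buy?}

For $J=1$, the first term of Theorem~\ref{thm:finite} is the first term of \eqref{eq:sic}. The initialization cost $KM\log T$ is gone, and the factor $M^3$ has become $M$, at the price of an $M$ inside the logarithm.

Now take any schedule, with $T\ge\max\{K,3\}$. Since $J\le M$ and $\log^2(4M)=O(M)$, our second term is
\[
O\big(KM^3\log^2\min\{\log T/\Delta^2,T\}\big),
\]
which is the last term of \eqref{eq:sic}. Hence Theorem~\ref{thm:finite} implies \eqref{eq:sic} for a common start, and the same bound holds for all schedules once the gaps are read as $\Delta_k$ and $\Delta$. When collisions are observed, dropping synchronization therefore does not rule out communication.

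\section{The optimal regret under arbitrary arrivals}\label{sec:exact}

We now look for the exact leading term. During period $i$, the players must rule out that an arm $k>m_i$ is better than arm $m_i$. This takes about $\log L_i/\Kinf(\nu_k,\mu_{m_i})$ samples. Earlier samples can be reused, and samples get cheaper as players arrive, so each one should be collected as late as possible. This suggests defining $n_{k,0}=0$ and
\begin{equation}\label{eq:star}
n_{k,j}=\max_{i\le j}\frac{\log L_i}{\Kinf(\nu_k,\mu_{m_i})}\quad\text{for }k>m_j,\qquad
R^\star=\sum_{j=1}^J\sum_{k>m_j}(\mu_{m_j}-\mu_k)(n_{k,j}-n_{k,j-1}).
\end{equation}
For a common start at round $1$, this is the classical value $\sum_{k>M}(\mu_M-\mu_k)\log T/\Kinf(\nu_k,\mu_M)$.

\subsection{Matching upper and lower bounds}

Both theorems below are proved in Appendix~\ref{app:exact}.

\begin{thm}\label{thm:upper}
Fix distributions with $\mu_1<1$. Uniformly over the arrival times for which $\Delta>0$, \algo\ satisfies $R_T\le R^\star+o(\log T)$, and its expected number of collisions is bounded in $T$.
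\end{thm}

A \textbf{centralized} policy controls all the players, sees all their feedback, and may depend on $T$ and on the arrival times. It is \textbf{uniformly good} if, whenever the means are distinct and below $1$, its largest regret over all arrival times is $o(T^\alpha)$ for every $\alpha>0$. Theorem~\ref{thm:finite} shows that \algo\ is uniformly good.

\begin{thm}\label{thm:lower}
Fix distributions with $1>\mu_1>\dots>\mu_K$. Uniformly over the arrival times, every uniformly good centralized policy satisfies $R_T\ge R^\star-o(\log T)$.
\end{thm}

\subsection{An example}

Let $K=3$, and let a second player join the first after about $T^\gamma$ rounds, with $0<\gamma<1$. Writing $\kappa_{k,m}=\Kinf(\nu_k,\mu_m)$, the optimal regret is equivalent to
\[
\Big[\gamma\,\frac{\mu_1-\mu_2}{\kappa_{2,1}}+\gamma\,\frac{\mu_1-\mu_3}{\kappa_{3,1}}+(\mu_2-\mu_3)\Big(\frac1{\kappa_{3,2}}-\frac\gamma{\kappa_{3,1}}\Big)\Big]\log T.
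\]
The subtracted term shows that restarting an optimal static algorithm at each arrival is strictly suboptimal, even if the restarts are free.

\section{Conclusion}

With observed collisions, players who share no clock and know only $K$ do as well, up to $o(\log T)$, as a controller who knows when everyone will arrive. The same algorithm satisfies a finite-time bound that extends and improves that of \sic.

We do not claim that the coordination term of Theorem~\ref{thm:finite} is optimal, and we do not treat departures. Without collision observations, our results apply only when $\P(X_k=0)=0$ for all $k$, since a zero reward then reveals a collision.

\appendix
\section{Complementary material for Section~\ref{sec:algo}}\label{app:finite}

This appendix proves Theorem~\ref{thm:finite}. The letter $C$ denotes a universal constant that may change from line to line. We assume $T\ge K$, since otherwise $R_T\le MT\le KM$.

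A round is \textbf{regular} if all the players present are playing. We decompose
\begin{equation}\label{eq:dec}
R_T=R^{\rm comm}+R^{\rm bad}+R^{\rm explo}+R^{\rm test}.
\end{equation}
Here $R^{\rm comm}$ is the regret of irregular rounds. Among regular rounds, $R^{\rm bad}$ accounts for bad searches and bad stages, defined in Appendix~\ref{app:conc}. The terms $R^{\rm explo}$ and $R^{\rm test}$ account for good searches and good stages, respectively.

\subsection{Meeting analysis}

\begin{lemm}\label{lem:correct}
The following statements always hold.
\begin{enumerate}
\item There is at most one chair at a time.
\item A knock reads $010$ only if it covers rounds 3 to 5 of an invitation, and at most one knock does so per invitation.
\item Every bit is received correctly, and the participants of a meeting are exactly the players present at its closing roll call. In particular $m\in\{m_1,\dots,m_J\}$.
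\item The regular rounds of a plan form an initial segment of it and have no collision. If two consecutive meetings count the same $m$, the plan between them ran until its last pass, or until the leader quit.
\end{enumerate}
\end{lemm}

\begin{proof}
We argue by induction on time.

1) From the start of her knock to the end of her meeting, a chair pulls the door at least once in any three consecutive rounds. So no other knock that ends between the end of hers and the end of the meeting reads $000$.

2) If a knock reads $010$, another player is at the door in its middle round and in neither adjacent round. She is not waiting, because knocks last three rounds, and she is not a guest. She is not playing either, because a playing player who collides repeats her pull, unless that pull is already the repetition. She is therefore the chair, whose only isolated pull of the door is round 4 of an invitation. Two knocks covering the same rounds would both read $111$.

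3) The $9K$ rounds of the sweep contain a whole still stretch of the current plan, unless that plan ends first. During this stretch the chair visits every arm. So every playing player finishes or collides, and nobody is playing from the second round of the enrollment on. Waiting players never pull the line, so bits and answers to invitations are transmitted without error.

A waiting player cannot be at the door in two rounds at distance $3$, because knocks last three rounds and are separated by at least four. Hence a player who is waiting during a roll call collides with the chair on the bench. This includes a player who enters during the roll call, since she starts on the bench. At closing, everyone present is thus a participant.

4) Prescribed arms are distinct, so the first collision in a plan involves a player who is not playing. Such a player does not play before the end of the next meeting. This proves the first claim. If $m$ is unchanged, then by 3) nobody arrived between the two closings, so nothing interrupted the plan.
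\end{proof}

In particular, every meeting pools all the samples recorded so far, and Algorithm~\ref{alg} is executed as written until $m$ increases.

\begin{lemm}\label{lem:duration}
Let $N$ be the number of meetings started by round $T$, and $B$ the total length of the reports and instructions composed by then. The expected number of irregular rounds is at most $C\,\E[(N+J)K\log(2M)+B]$.
\end{lemm}

\begin{proof}
Two kinds of rounds have no deterministic bound on their number:
\begin{itemize}
\item[(a)] someone is waiting and there is no chair;
\item[(b)] an enrollment is open and no welcome is in progress.
\end{itemize}
Consider such a round, with $n\ge1$ waiting players. We claim that, given the past, an arrival or a change of status occurs within $142$ rounds with probability at least $n/(80K)$.

Each of the $n$ players would start $20$ blocks in the next $140$ rounds; draw their coins in advance. For each player, select one block among the 2nd to the 19th. These blocks lie within the window and overlap no block started before it. Since $7$ and $18$ are coprime, in case (b) we can select the block whose last three rounds are rounds 3 to 5 of an invitation. The probability that exactly one of the $20n$ coins calls for a knock, and that it belongs to a selected block, is
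\[
nq(1-q)^{20n-1}\ge nq(1-20Kq)=\frac n{80K}.
\]
On this event, if nothing has changed earlier, that knock meets no other knock. In case (b) it reads $010$. In case (a) it either reads $000$ or hits a playing player, who then starts waiting. The claim follows, and the expected time to the next change is at most $CK/n$. In case (b) with $n=0$, the enrollment closes within two cycles unless someone arrives.

Group the rounds of kind (a) by the meeting they precede and those of kind (b) by the meeting they belong to, and cut the groups at arrival times. This gives at most $2N+1+J$ pieces. Within a piece, each change of status increases $n$ or ends the piece in case (a), and decreases $n$ in case (b). Given the past at its start, a piece therefore has expected length at most $C\sum_{n\le M}K/n\le CK\log(2M)$.

It remains to count the other rounds of a meeting. The sweep takes $9K$ rounds and the announcement of $m$ takes at most $CK\log(2M)$. The welcomes take at most $CM\log K\le CK\log(2M)$. An exchange of $x$ bits takes at most $C(x+m\log(x+2))\le C(x+m\log(2m))$ rounds.
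\end{proof}

\subsection{Estimation errors}\label{app:conc}

We use three standard facts. The first is the variational formula \cite{honda,ghms}: for any law $\nu$ on $[0,1]$ and $0<x<1$,
\begin{equation}\label{eq:var}
\Kinf(\nu,x)=\max_{0\le\lambda\le1}\E_{Z\sim\nu}\log\Big(1-\lambda\frac{Z-x}{1-x}\Big).
\end{equation}
The second is Pinsker's inequality: if $\nu$ has mean $\mu$, then $\Kinf(\nu,x)\ge2(x-\mu)_+^2$. The third is the maximal Hoeffding inequality: the running means $\bar Z_n$ of i.i.d.\ variables in $[0,1]$ with mean $\mu$ satisfy $\P(\exists n\ge n_0:|\bar Z_n-\mu|>u)\le2e^{-2n_0u^2}$.

For a given $m$, the parameter $s$ at least doubles from one search to the next, and each stage index occurs at most once. We may draw in advance, for each arm $k$, the i.i.d.\ sequence of its recorded exploration samples, that of its test rewards, and one sequence of first-tour rewards for each pair $(m,\sigma)$. Let $\bar Y_{k,n}$ be the mean of the first $n$ exploration samples. Let $\bar Z_{k,n}$ and $\hat\nu_{k,n}$ be the mean and the empirical law of the first $n$ test rewards.

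Let $\mathcal B_s$ be the event that, for some arm $k$, one of the following occurs:
\begin{itemize}
\item $|\bar Y_{k,n}-\mu_k|>\eps_p$ for some $p\in[s]$ and $n\ge\beta_s4^p$;
\item $|\bar Z_{k,n}-\mu_k|>w_s$ for some $n\ge4^s$;
\item for some $m$, the first-tour average of $k$ in stage $s$ differs from $\mu_k$ by more than $w_s$.
\end{itemize}
Let $\mathcal D_s$ be the event that $n\Kinf(\hat\nu_{k,n},x)\ge f(s,n)$ for some $k$, some $n\ge1$ and some $x<1$ with $x\le\mu_k$. Finally, with $\mathcal D_0=\emptyset$, let
\[
\mathcal E_\sigma=\mathcal D_{\sigma-1}\cup\bigcup_{s\ge\sigma/2}\mathcal B_s.
\]
A search with parameter $s$ is \textbf{bad} if $\mathcal B_s$ holds, and a stage of index $\sigma$ is \textbf{bad} if $\mathcal E_\sigma$ holds. Otherwise they are \textbf{good}.

\begin{lemm}\label{lem:bad}
We have $\P(\mathcal B_s)\le4sK^{-2}e^{-4s}$ and $\P(\mathcal E_\sigma)\le C/(K\sigma^24^\sigma)$. Consequently $R^{\rm bad}\le CJKM$.
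\end{lemm}

\begin{proof}
Hoeffding's inequality gives $\P(\mathcal B_s)\le2(Ks+K+K^2)e^{-2\beta_s}$, which implies the first bound.

For $\mathcal D_s$ we use the mixture argument of \cite{cover,akj}. An arm with $\mu_k\in\{0,1\}$ cannot cause $\mathcal D_s$. For the others it suffices to take $x=\mu_k$, by monotonicity. With $Z_1,Z_2,\dots$ the test rewards of arm $k$, let
\[
W_n(\lambda)=\prod_{i\le n}\Big(1-\lambda\frac{Z_i-\mu_k}{1-\mu_k}\Big).
\]
Then $\int_0^1W_n(\lambda)\,d\lambda$ is a nonnegative martingale of mean $1$. Let $\lambda^*$ maximize $W_n$ on $[0,1]$. The factors are affine and nonnegative, so for every $v\in[0,1]$,
\[
W_n\Big(\frac{n\lambda^*+v}{n+1}\Big)\ge\Big(\frac n{n+1}\Big)^nW_n(\lambda^*)\ge\frac{W_n(\lambda^*)}e.
\]
By \eqref{eq:var}, the martingale is thus at least $\exp(n\Kinf(\hat\nu_{k,n},\mu_k))/(e(n+1))$. Ville's inequality and a union bound over arms give $\P(\mathcal D_s)\le1/(Ks^24^s)$. The bound on $\P(\mathcal E_\sigma)$ follows because $e^2>4$.

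A search with parameter $s$ explores for at most $3K\beta_s4^s$ rounds, and stage $\sigma$ lasts at most $12MK4^\sigma$ rounds. Each occurs at most once for each of the $J$ values of $m$. Hence
\[
R^{\rm bad}\le JM\sum_s3K\beta_s4^s\,\P(\mathcal B_s)+JM\sum_\sigma12MK4^\sigma\,\P(\mathcal E_\sigma)\le CJM^2.\qedhere
\]
\end{proof}

\begin{lemm}\label{lem:search}
In a good search with parameter $s$, all the computed sets satisfy
\[
\{k:|\mu_k-\mu_m|\le10\eps_p\}\subset V_p\subset\{k:|\mu_k-\mu_m|\le18\eps_p\},\qquad A_p=\{k\notin V_p:\mu_k>\mu_m\}.
\]
If the search stops, then $S=[m]$. If $9\eps_s<\Delta$ and the search is not interrupted, it stops.
\end{lemm}

\begin{proof}
The statement is clear for $p\le1$. Assume it at level $p$. Then $\mu_m$ is the $(m-|A_p|)$-th largest mean in $V_p$. At line 6, every arm of $V_p$ has at least $\beta_s4^p$ samples, so its estimate is $\eps_p$-accurate. Hence $|\hat\theta-\mu_m|\le\eps_p$, and
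\[
|(\hat\mu_k-\hat\theta)-(\mu_k-\mu_m)|\le2\eps_p\qquad\text{for all }k\in V_p.
\]
So arms within $5\eps_p$ of $\mu_m$ stay, arms that stay are within $9\eps_p$ of $\mu_m$, and arms that leave do so on the correct side. This is the statement at level $p+1$.

It follows that $[m]\subset A_p\cup V_p$, so stopping gives $S=[m]$. If $18\eps_{s+1}<\Delta$, then $A_{s+1}\cup V_{s+1}$ contains no arm $k>m$, and the search stops by level $s$.
\end{proof}

\begin{lemm}\label{lem:stage}
In a good stage $\sigma$, we have $S=[m]$, and the second tour uses values $a$ and $\theta$ such that
\[
\mu_m\le\mu_a\le\mu_m+2w_\sigma\qquad\text{and}\qquad\theta\ge\mu_a-2w_\sigma.
\]
\end{lemm}

\begin{proof}
Let $s$ be the parameter of the search that produced $S$. If $\sigma\le2s$, that search is good and Lemma~\ref{lem:search} applies. Otherwise the leader did not quit in stage $\sigma-1\ge2s$, so she cleared every $k\notin S$ against the threshold $\theta'$ of that stage. Outside $\mathcal D_{\sigma-1}$ this implies $\mu_k<\theta'$. Outside $\mathcal B_{\sigma-1}$ we have $\theta'\le\min_{i\in S}\mu_i$. Thus $S=[m]$. The inequalities follow because the first-tour averages of stage $\sigma$ are $w_\sigma$-accurate.
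\end{proof}

Let $\bar s$ be the largest value taken by $s$ up to round $T$, and let $\ell=\bar s+\log(4M\log K)$.

\begin{lemm}\label{lem:sbar}
We always have $\bar s\le1+\log_2T$. Moreover $\E[\ell^2]\le C\log^2\min\{4M\log K/\Delta,T\}$.
\end{lemm}

\begin{proof}
A search that ends without stopping has completed level $s$, so $4^s\le T$. A completed stage $\sigma$ has $4^\sigma\le T$. This gives the first claim, and $\ell\le C\log T$.

Now let $\Delta>0$. There is an integer $s^*\le C\log(4\log K/\Delta)$ such that, for all $\sigma\ge s^*$ and $n\ge4^\sigma$,
\[
9\eps_\sigma<\Delta,\qquad6w_\sigma\le\Delta,\qquad n\Delta^2/2\ge f(\sigma,n).
\]
In a good stage $\sigma\ge s^*$, Lemma~\ref{lem:stage} shows that an arm $k\notin S$ with $n\ge4^\sigma$ test rewards has $\theta-\bar Z_{k,n}\ge\Delta-3w_\sigma\ge\Delta/2$. By Pinsker's inequality it is cleared, so the leader does not quit.

The variable $s$ takes a value $u\ge2s^*$ only if a search with parameter $u/2$ ends without stopping, or if the leader quits in stage $u-1$. By Lemma~\ref{lem:search} and the above, both cases imply $\mathcal E_{u-1}$. Lemma~\ref{lem:bad} then gives $\P(\bar s\ge u)\le C4^{-u}$ for $u\ge2s^*$, so $\E[\bar s^2]\le C(s^*)^2$.
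\end{proof}

For each $m$, there are at most $2\bar s$ explorations and $\bar s$ monitorings. The game thus has at most $3J\bar s$ plans.

\subsection{Exploration regret}

\begin{lemm}\label{lem:explo}
The sum of $\rho_t$ over the regular rounds of good searches is at most
\[
C\sum_{k>m_1}\min\Big\{\frac{\beta_{\bar s}}{\Delta_k},\sqrt{\beta_{\bar s}T}\Big\}+CJKM\bar s.
\]
\end{lemm}

\begin{proof}
Consider an exploration at level $p$ of a good search. Let $d=|V_{p-1}|-m'$, which by Lemma~\ref{lem:search} is the number of arms $k>m$ in $V_{p-1}$. These arms all belong to
\[
G_p=\{k>m_1:\Delta_k\le36\eps_p\}.
\]
In a regular round, at most $\min\{m',d\}$ of them are pulled. Each replaces an arm of $V_{p-1}\cap[m]$ and costs at most $72\eps_p$. The regular rounds of level $p$ therefore cost at most $72\eps_pT|G_p|$ over the whole game.

For a second bound, note that still rounds never outnumber the preceding free rounds. If $z$ passes are completed during the regular part of the plan, this part has at most $2bz+2K$ rounds. Since $b\min\{m',d\}\le(2+d/m')\min\{m',d\}\le3d$, it costs at most
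\begin{equation}\label{eq:pass}
432\,\eps_p\,d\,z+2KM.
\end{equation}

We now count passes across all periods. Fix $p$ and an integer $i$, and consider the explorations at level $p$ of good searches with $\mu_m\in[i\eps_p,(i+1)\eps_p)$. Let $U=\{k:|\mu_k-i\eps_p|\le19\eps_p\}$. By Lemma~\ref{lem:search}, each of these explorations satisfies
\[
V_p\subset U\subset V_{p-1}.
\]
Let $x=\min_{k\in U}N_k$ at the start of one of them. The first inclusion gives $z\le y\le\beta_{\bar s}4^p-x$. By the second, each completed pass samples every arm of $U$, so $x$ is at least the sum of the earlier values of $z$. These explorations thus complete at most $\beta_{\bar s}4^p$ passes in total.

An arm counted by $d$ lies in $G_p$ and satisfies $|\mu_k-i\eps_p|\le37\eps_p$. For a given arm, this leaves at most $75$ values of $i$. Summing \eqref{eq:pass} over plans and over $i$, level $p$ costs at most $C\beta_{\bar s}2^p|G_p|$, plus $2KM$ per plan.

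Taking the better of the two bounds at each level, arm $k$ contributes at most
\[
C\sum_{p:\,2^p\le36/\Delta_k}\min\{\beta_{\bar s}2^p,T2^{-p}\}\le C\min\Big\{\frac{\beta_{\bar s}}{\Delta_k},\sqrt{\beta_{\bar s}T}\Big\}.\qedhere
\]
\end{proof}

\subsection{Monitoring regret}

\begin{lemm}\label{lem:test}
$R^{\rm test}\le C\sum_{k>m_1}\min\{\log T/\Delta_k,\sqrt{T\log T}\}+CK$.
\end{lemm}

\begin{proof}
By Lemma~\ref{lem:stage}, a regular round of a good stage has no regret unless the leader tests an arm $k>m$. It then costs $\mu_a-\mu_k\in[\Delta_k,1]$ and increments $Q_k$.

With probability at least $1-2K/T^3$, we have $|\bar Z_{k,n}-\mu_k|\le\sqrt{2\log T/n}$ for all $k$ and $n\le T$. The complementary event costs at most $2K$ in expectation. On this event, consider a test pull made with $Q_k=n\ge1$. Then $n<4^\sigma\le T$, so $w_\sigma\le\sqrt{\beta_\sigma/n}$, and both $\beta_\sigma$ and $f(\sigma,n)$ are at most $C\log T$. As $k$ is not cleared, Pinsker's inequality gives $\theta-\bar Z_{k,n}\le\sqrt{f(\sigma,n)/(2n)}$. Therefore
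\[
\Delta_k\le\mu_a-\mu_k\le2w_\sigma+\sqrt{\frac{f(\sigma,n)}{2n}}+\sqrt{\frac{2\log T}n}\le C\sqrt{\frac{\log T}n}.
\]
In particular $n\le\min\{C^2\log T/\Delta_k^2,T\}$. Summing the cost over these values of $n$, and adding $1$ for $n=0$, gives the result.
\end{proof}

\subsection{Communication cost}

\begin{lemm}\label{lem:comm}
The expected number of irregular rounds is at most $CJK\,\E[\ell^2]$. Hence $R^{\rm comm}\le CJKM\,\E[\ell^2]$.
\end{lemm}

\begin{proof}
There are at most $3J\bar s+1$ meetings. All counts and sums, and the value of $y$, are at most $2J\bar s\beta_{\bar s}4^{\bar s}$, so each takes $O(\ell)$ bits. The leader's state consists of $O(K)$ such numbers and $O(1)$ subsets of $[K]$.

An exploration group is described by its two extreme labels and a mask on the interval between them, and these intervals are disjoint. A report adds one count and one sum per arm of the group. Apart from this, each participant needs only $O(1)$ labels and numbers to follow either kind of plan. The messages of a meeting thus have $O(K\ell+M\log K)=O(K\ell)$ bits in total. We conclude with Lemma~\ref{lem:duration}.
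\end{proof}

\subsection{Total regret}\label{app:total}

By Lemma~\ref{lem:sbar}, $\beta_{\bar s}\le C\log T$. Inserting Lemmas~\ref{lem:bad}, \ref{lem:explo}, \ref{lem:test} and \ref{lem:comm} into \eqref{eq:dec}, and bounding $\E[\ell^2]$ with Lemma~\ref{lem:sbar}, proves Theorem~\ref{thm:finite} for $K\ge3$.

If $K=2$, a player runs Algorithm~\ref{alg} alone, with $m=1$ and no meetings, until her first collision. That collision is seen by both players. They then pull uniformly random arms until they do not collide, and keep these arms forever. With two players only collisions cause regret, and at most two occur in expectation. With one player every round is regular and the analysis above applies. Theorems~\ref{thm:finite} and \ref{thm:upper} therefore cover this case too. \qed

\section{Complementary material for Section~\ref{sec:exact}}\label{app:exact}

In this appendix the distributions are fixed. Asymptotic notation may depend on them, but not on the arrival times. For $\mu_k<\mu_m<1$, let $\kappa_{k,m}=\Kinf(\nu_k,\mu_m)$. It is positive by Pinsker's inequality and finite by \eqref{eq:var}. In particular $n_{k,j}=O(\log T)$.

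\subsection{Proof of Theorem~\ref{thm:upper}}

Since $\Delta$ is at least the smallest positive difference of two means, Lemma~\ref{lem:sbar} gives $\E[\ell^2]=O(1)$. By Lemmas~\ref{lem:bad}, \ref{lem:explo} and \ref{lem:comm}, the first three terms of \eqref{eq:dec} are $O(1)$. So is the expected number of collisions, as they occur only in irregular rounds. It remains to bound $R^{\rm test}$.

Fix $\xi\in(0,1)$ and a pair $(k,m)$ with $\mu_k<\mu_m$. The expectation in \eqref{eq:var} is concave in $\lambda$ and vanishes at $\lambda=0$. For $\lambda<1$, its integrand is bounded and it is continuous in $x$. Hence there are $\lambda<1$ and $x_{k,m}\in(0,\mu_m)$ such that
\[
\E_{Z\sim\nu_k}\log\Big(1-\lambda\frac{Z-x_{k,m}}{1-x_{k,m}}\Big)>\frac{\kappa_{k,m}}{1+\xi}.
\]
By \eqref{eq:var} and Hoeffding's inequality, the probability that
\begin{equation}\label{eq:lln}
n\Kinf(\hat\nu_{k,n},x_{k,m})-1-\log(n+1)\ge\frac{n\kappa_{k,m}}{1+\xi}
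\end{equation}
fails is exponentially small in $n$. Let $G$ be the largest $n$ at which it fails for some pair, so that $\E G<\infty$. Choose $\sigma_0$ such that $2w_\sigma\le\min\{\xi,\mu_m-x_{k,m}\}$ for all $\sigma\ge\sigma_0$ and all pairs.

Test pulls made with $Q_k\le\max\{G,4^{\sigma_0}\}$ cost $O_\xi(1)$ in expectation. Consider any other regular test pull of $k$ in a good stage $\sigma$, made in period $j$ with $Q_k=n$. As $n<4^\sigma$, we have $\sigma>\sigma_0$. By Lemma~\ref{lem:stage}, the pull costs at most $\mu_{m_j}-\mu_k+\xi$, and $\theta\ge x_{k,m_j}$. By Lemma~\ref{lem:correct}, the first tour of this stage lies entirely in period $j$, so $4^\sigma\le L_j$. Since $k$ is not cleared, \eqref{eq:lln} gives
\[
\frac{n\kappa_{k,m_j}}{1+\xi}<\log(K^2\sigma^24^\sigma)\le\log L_j+O(\log\log T).
\]
Thus $n<(1+\xi)n_{k,j}+h$, where $h=O(\log\log T)$ does not depend on $j$.

Each value of $n$ is used by at most one regular test pull of $k$. Charge it to the first period $i$ for which $n<(1+\xi)n_{k,i}+h$. Then $i\le j$, so the pull costs at most $\mu_{m_i}-\mu_k+\xi$. At most $(1+\xi)(n_{k,i}-n_{k,i-1})+h+1$ values are charged to period $i$. Summing over periods and arms,
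\[
R^{\rm test}\le R^\star+O(\xi\log T)+O_\xi(\log\log T).
\]
As $\xi$ is arbitrary, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We apply the usual change of measure to each period. Let $x_{k,j}$ be the expected number of collision-free pulls of arm $k$ in periods $1$ to $j$, with $x_{k,0}=0$.

In a round with $m$ players, $[m]\setminus P(t)$ has at least as many elements as $P(t)\setminus[m]$. Hence
\begin{equation}\label{eq:rho}
\rho_t\ge\sum_{k\in P(t),\,k>m}(\mu_m-\mu_k),\qquad\text{and so}\qquad R_T\ge\sum_j\sum_{k>m_j}(\mu_{m_j}-\mu_k)(x_{k,j}-x_{k,j-1}).
\end{equation}

Fix $\xi>0$, a period $j$ and an arm $k>m=m_j$. Choose a law $\nu_k'$ with mean $\mu'>\mu_m$ and $\KL(\nu_k,\nu_k')\le\kappa_{k,m}+\xi$, depending only on $(k,m,\xi)$. After mixing it with a small amount of $\nu_k$, which does not increase the divergence, we may assume that $\mu'$ is below $1$ and differs from the other means. Primes refer to the instance in which $\nu_k'$ replaces $\nu_k$.

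Let $F$ be the event that $k\in P(t)$ in at least half the rounds of period $j$. In the original instance, each such round costs at least $\mu_m-\mu_k$ by \eqref{eq:rho}. In the modified one, each round of period $j$ with $k\notin P(t)$ costs at least $\mu'-\mu_m$. Since the policy is uniformly good,
\[
\P(F)+\P'(F^c)\le\frac2{L_j}\Big(\frac{R_T}{\mu_m-\mu_k}+\frac{R_T'}{\mu'-\mu_m}\Big)\le\frac{T^{o(1)}}{L_j}.
\]
By the chain rule, the divergence between the two laws of the history up to the end of period $j$ is $x_{k,j}\KL(\nu_k,\nu_k')$. The Bretagnolle--Huber inequality \cite[Theorem 14.2]{book} then gives
\[
\P(F)+\P'(F^c)\ge\tfrac12\exp\big(-x_{k,j}(\kappa_{k,m}+\xi)\big).
\]
There are finitely many pairs $(k,m)$ and $\xi$ is arbitrary, so $x_{k,j}\ge\log L_j/\kappa_{k,m_j}-o(\log T)$, uniformly over schedules. As $x_{k,j}$ is nondecreasing in $j$, we obtain $x_{k,j}\ge n_{k,j}-o(\log T)$.

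Finally, let $r$ be the last period with $m_r<k$. Summation by parts writes the contribution of arm $k$ to \eqref{eq:rho} as
\[
\sum_{j<r}(\mu_{m_j}-\mu_{m_{j+1}})\,x_{k,j}+(\mu_{m_r}-\mu_k)\,x_{k,r}.
\]
All the coefficients are nonnegative, and replacing $x_{k,j}$ by $n_{k,j}$ gives the contribution of arm $k$ to $R^\star$. Hence $R_T\ge R^\star-o(\log T)$. \qed

\end{document}
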